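\documentclass[onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Convex Relaxations of Subexponential Size Cannot Achieve the Capacity
of Symbol-Pair Read Channels under Random Interleaving}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the limits of decoding by convex relaxation on the
binary symbol-pair read channel with independent pair errors. Horii,
Matsushima and Hirasawa gave a linear programming (LP) decoder for this
channel and hoped that tighter relaxations would close its gap to
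maximum-likelihood (ML) decoding. We prove that for every pair error
probability $0<p<3/4$ there is an $\epsilon>0$ with the following property.
Take any binary code, linear or not, of sufficiently large length $n$ and of
rate within $\epsilon$ of capacity. For all but an exponentially small
fraction of the orderings of its coordinates, every linear or semidefinite
relaxation of size at most $e^{\epsilon n}$ certifies the stored codeword with
probability at most $e^{-\epsilon n}$. The relaxation may have auxiliary
variables and may be designed for the code and the ordering, but its feasible
set is fixed before the channel output is seen. We also show that the
exceptional orderings cannot be excluded: suitable codes in a suitable order
approach capacity with LP decoders of linear size.
\end{abstract}

\section{Introduction}
A storage device may write symbols so densely that its read head cannot
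resolve them one at a time. Cassuto and Blaum \cite{CB} modeled such a device
by the \textit{symbol-pair read channel}, in which every read returns two
adjacent symbols and may be corrupted. Consecutive reads overlap, so the
channel has memory. A common way to use a code on a channel with memory is to
interleave it, that is, to store its coordinates in a random order. Turbo
equalization \cite{Dou} is built on this idea, and the usual ensembles of
low-density parity-check (LDPC) codes are invariant under it.

Decoding by linear programming (LP) was introduced by Feldman et al.\
\cite{FWK}. Its main attraction is that an output codeword comes with a proof
of being a maximum-likelihood (ML) codeword. Feldman and Stein \cite{FS}
showed that LP decoders of polynomial size achieve the capacity of memoryless
symmetric channels with bounded log-likelihood ratios. Kim and Pfister
\cite{KP} studied LP decoding for finite-state channels. Horii et al.\
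\cite{HMH} gave an LP decoder for the symbol-pair read channel, observed a gap
between it and the ML decoder on a random LDPC code, and suggested tightening
the relaxation.

Limits are known for particular relaxations on memoryless channels. Vontobel
and Koetter \cite{VK} bounded the threshold of the LP of \cite{FWK}. Kashyap
\cite{Kas} showed that redundant parity checks cannot make this LP exact for
asymptotically good codes. Ghazi and Lee \cite{GL} proved lower bounds for the
Sherali--Adams and Lasserre hierarchies on random LDPC codes. For arbitrary
relaxations, Pelleriti and Pokutta \cite{PP}, building on Kothari and Lin
\cite{KLin}, recently proved exponential lower bounds for fixed systems of
parity equations. In coding terms, these concern codes of large dual distance
and a prescribed set of received words.

In this paper, we consider arbitrary codes, arbitrary linear and semidefinite
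relaxations, and the random errors of the channel itself. We prove the
following for every pair error probability $0<p<3/4$.
\begin{itemize}
\item If a long code has rate close enough to capacity, then for almost every
ordering of its coordinates every relaxation of subexponential size fails with
probability exponentially close to one (Theorem \ref{thm:main}). This is our
main result.
\item For some regular LDPC ensembles of large degrees, the error probability
of ML decoding tends to zero while that of every such relaxation tends to one
(Corollary \ref{cor:ldpc}).
\item If the code and its ordering are designed together, LP decoders of
linear size approach capacity (Theorem \ref{thm:ach}). This is an adaptation
of \cite{FS}.
\end{itemize}
The main result is an effect of the overlapping reads. On a memoryless channel
the ordering is irrelevant, and the corresponding statement is false by
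\cite{FS}. The gap to capacity that we obtain is independent of the length but
very small, so we do not decide the case of the $(3,4)$-regular ensemble
simulated in \cite{HMH}.

The proof uses positions whose two reads contradict each other. The direction
of the contradiction is a sign that enters the likelihood only through
products of two stored bits. After random interleaving these products look
independent to polynomials of low degree, whatever the code is. A small
relaxation then cannot rule out a codeword that agrees with nearly all of the
signs, and such a codeword would be more likely than the stored one. For this
last step we use the rank bound of \cite{PP}.

Section II fixes notation and quotes that bound. Section III defines the
decoders and states the achievability result. Section IV proves the main
theorem, and Section V lists open problems.

\section{Preliminaries}
We write bits as signs and use natural logarithms. A code is a set
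$\cC\subset\{\pm1\}^n$, its rate is $n^{-1}\ln|\cC|$, and the stored codeword
is uniformly distributed. For a permutation $\sigma$, let $\cC^\sigma$ consist
of the words $(x_{\sigma(i)})_i$ with $x\in\cC$. Indices are cyclic.

The channel is that of \cite{HMH}. Fix $0<p<3/4$. Given $x$, the reads
$y_0,\ldots,y_{n-1}\in\{\pm1\}^2$ are independent. The read $y_i$ equals
$(x_i,x_{i+1})$ with probability $1-p$ and each other pair with probability
$p/3$. Hence
\begin{align*}
W(y|x)=(p/3)^n e^{\lambda m(x,y)},\qquad
m(x,y)=|\{i:y_i=(x_i,x_{i+1})\}|,\qquad \lambda=\ln\frac{3(1-p)}{p}>0,
\end{align*}
and ML decoding maximizes the \textit{score} $m(x,y)$.

Let $Q$ be the output distribution for a uniform input in $\{\pm1\}^n$, and
let $\imath(x,y)=\ln(W(y|x)/Q(y))$. Flipping $x_i$ together with its two reads
preserves $W$ and $Q$. So the uniform input maximizes the mutual information,
and $\imath$ depends only on the error pattern. Let $I_n$ be its mean. One
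cycle of length $n+n'$ differs from two cycles of lengths $n$ and $n'$ in two
reads, so $|I_{n+n'}-I_n-I_{n'}|\le2\ln4$. Thus the capacity
$C(p)=\lim I_n/n$ exists. Changing one read changes $\imath$ by at most
$2\lambda$. By McDiarmid's inequality, for every input $x$ and every fixed
$\epsilon>0$,
\begin{align}
\Pr\{|\imath(x,Y)-nC(p)|>\epsilon n\}\le e^{-\Omega(n)}.\label{eq:typ}
\end{align}

For a nonnegative measure $\mu$ on $\{\pm1\}^L$, put
$\hat\mu(S)=\sum_\xi\mu(\xi)\prod_{i\in S}\xi_i$. A distribution is
\textit{$D$-wise uniform} if its marginal on every set of at most $D$
coordinates is uniform. A \textit{$\theta$-noisy copy} of $\xi$ is a string
$\zeta$ of independent signs with $\E\zeta_i=\theta\xi_i$, and
$T_\theta f(\xi)=\E f(\zeta)$. Densities are taken with respect to the uniform
distribution, and $\KL(Z)$ is the divergence of the distribution of $Z$ from
the uniform one.

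The positive semidefinite rank $\mathrm{rank}_{\rm psd}Z$ of a matrix $Z$ is
the least order of positive semidefinite matrices $A_s,B_k$ with
$Z_{sk}=\mathrm{tr}(A_sB_k)$. We need the following case of
\cite[Main Theorem 1]{PP}, in which the polynomials are affine.

\begin{fact}\label{fact:pp}
There are absolute constants $c_1,c_2>0$ such that the following holds. Let
$D\ge2$ be even and $\mathcal R\subset\{\pm1\}^M$. Let $(F_k,\psi_k)$ be a
finite family, where $F_k$ is an affine function on $\mathbb R^M$ and
$\psi_k\in\{\pm1\}^M$. Suppose that a uniform element of $\mathcal R$, and
$\psi_k$ for uniform $k$, are both $D$-wise uniform. Suppose that
$Z=(F_k(s))_{s\in\mathcal R,k}$ has entries in $[0,1]$ and that
$\E_kF_k(\rho^2\psi_k)\le-\delta$ for some $0<\rho<1$ and $\delta>0$. Then
\begin{align*}
\delta\exp\left(c_1(D/2)(1-\rho)^{3/2}\right)\le
c_2(\mathrm{rank}_{\rm psd}Z)^2.
\end{align*}
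\end{fact}

\section{Convex Decoding for Symbol-Pair Read Channel}
As in \cite{HMH}, we use variables $\tau_{i,(a,b)}$ for $0\le i<n$ and
$(a,b)\in\{\pm1\}^2$. For a word $x$, let $\tau_{i,(a,b)}(x)$ be the indicator
of $(x_i,x_{i+1})=(a,b)$.

\begin{definition}
A \textit{relaxation of size $q$} of a code is a set $\cK$ of vectors
$(\tau,z)$, where $z$ consists of any number of auxiliary variables, with the
following properties.
\begin{itemize}
\item $\cK$ is defined by linear equations together with either $q$ linear
inequalities or one linear matrix inequality of order $q$.
\item On $\cK$, each $\tau_i$ is a probability vector.
\item For every codeword $x$, some point of $\cK$ has $\tau=\tau(x)$.
\end{itemize}
Let $\opt(y)=\sup_{\cK}\sum_i\tau_{i,y_i}$. The \textit{convex decoder} of
$\cK$ outputs a codeword $x$ with $m(x,y)=\opt(y)$, breaking ties by any fixed
rule. It fails if there is no such codeword.
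\end{definition}

Every codeword has score at most $\opt(y)$, so an output codeword is always an
ML codeword. The LP of \cite{HMH} is a relaxation in this sense, since its
cost is a decreasing affine function of $\sum_i\tau_{i,y_i}$. So are its
tightenings by redundant parity checks, trellis variables, and
lift-and-project hierarchies.

We use two properties of a relaxation of size $q$. First, changing one read
changes $\opt(y)$ by at most one. Second, if $\opt(y)\le H$ for all $y$ in a
set $\mathcal Y$, then
\begin{align}
\mathrm{rank}_{\rm psd}\big(H-m(x,y)\big)_{y\in\mathcal Y,\ x\ {\rm codeword}}
\le q+1.\label{eq:fact}
\end{align}
This is the factorization theorem of \cite{Yan,GPT}, in the form of
\cite[Theorem 2.4]{PP}.

When the ordering can be chosen freely, the memory of the channel costs
nothing.

\begin{theorem}\label{thm:ach}
For every $0<p<3/4$ and $R<C(p)$ there are binary linear codes of rate at
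least $R$ and arbitrarily large length $n$ that have LP relaxations of size
$O(n)$ with error probability $e^{-\Omega(n)}$. The implied constants depend
on $p$ and $R$.
\end{theorem}
\begin{IEEEproof}
The construction is given in Appendix \ref{app:ach}.
\end{IEEEproof}

\section{Analysis of Convex Decoding under Random Interleaving}
Reordering the coordinates destroys this property, for the codes of Theorem
\ref{thm:ach} and for all others.

\begin{theorem}\label{thm:main}
For every $0<p<3/4$ there are $\epsilon>0$ and $n_0$ with the following
property. Let $n\ge n_0$, and let $\cC\subset\{\pm1\}^n$ have rate at least
$C(p)-\epsilon$. Then for all but a fraction $e^{-\epsilon n}$ of the
permutations $\sigma$, the convex decoder of every relaxation of $\cC^\sigma$
of size at most $e^{\epsilon n}$ outputs the stored codeword with probability
at most $e^{-\epsilon n}$.
\end{theorem}

Note that the relaxation is chosen after $\sigma$. We prepare the proof in the
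next two subsections.

\subsection{From Weak Observations to Bounded Independence}
Fact \ref{fact:pp} requires exactly $D$-wise uniform strings. A code near
capacity only tells us that certain very noisy strings are nearly uniform in
divergence. Three lemmas bridge this difference. The first turns a bound of
entropy type into a second moment bound. It is essential that its last term is
an arbitrarily small multiple of $r^2L$.

\begin{lemma}\label{lem:moment}
Let $0<\theta,\eta\le1/2$, $r=\eta^2\theta^2$ and $\Gamma\ge0$. Let $\nu$ be a
distribution on $\{\pm1\}^L$, and let $G$ be the density of a $\theta$-noisy
copy of a sample from $\nu$. If $0\le\mu\le\nu$ and $\mu$ is supported on
$\{\xi:(T_\theta\ln G)(\xi)\le\Gamma\}$, then
\begin{align*}
\sum_S(r/2)^{|S|}\hat\mu(S)^2\le\exp(\Gamma+\eta r^2L).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix \ref{app:moment}.
\end{IEEEproof}

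The second lemma shows that multiplying the coordinates along a random
matching replaces the small weight $r/2$ by a large weight $w$ at low degrees.
The sums are norms of low-degree likelihood ratios, as in \cite{HS}.

\begin{lemma}\label{lem:match}
Let $\mu$ be a nonnegative measure on pairs
$(u,v)\in\{\pm1\}^M\times\{\pm1\}^M$. For a uniform permutation $\varpi$, let
$\mu_\varpi$ be its image under $(u,v)\mapsto(u_jv_{\varpi(j)})_j$. If
$D\le M$ and $0<wD/M\le r^2/4$, then
\begin{align*}
\E_\varpi\sum_{|S|\le D}w^{|S|}\hat\mu_\varpi(S)^2\le
\sum_{S,S'}(r/2)^{|S|+|S'|}\hat\mu(S,S')^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
We have $\hat\mu_\varpi(S)=\hat\mu(S,\varpi(S))$. So for $|S|=|S'|=j\le D$,
the coefficient of $\hat\mu(S,S')^2$ on the left is
$w^j/\binom Mj\le(wD/M)^j\le(r/2)^{2j}$.
\end{IEEEproof}

The third lemma completes such a measure to an exactly $D$-wise uniform
distribution. Duality and hypercontractivity are used in a similar way in
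\cite{OZ} to bound the distance to $D$-wise uniformity.

\begin{lemma}\label{lem:complete}
Let $w\ge1$ and $B>0$. Let $\mu$ be a nonnegative measure on $\{\pm1\}^M$ with
$\sum_{|S|\le D}w^{|S|}\hat\mu(S)^2\le B^2$. Then some $D$-wise uniform
distribution is pointwise at least $\mu/(Be^{2D/w})$.
\end{lemma}
\begin{IEEEproof}
Let $f\ge0$ be a polynomial of degree at most $D$ on the cube. The
Cauchy--Schwarz, hypercontractive and H\"older inequalities give
\begin{align*}
\int f\,d\mu\le B\|T_{1/\sqrt w}f\|_2\le B\|f\|_{1+1/w}
\le B\|f\|_1^{1-\frac2{w+1}}\|f\|_2^{\frac2{w+1}}.
\end{align*}
Since $\|f\|_2\le e^D\|f\|_1$ \cite[Theorem 9.22]{OD}, this is at most
$B'\E f$, where $B'=Be^{2D/w}$. Thus the functional
$f\mapsto\E f-\int f\,d\mu/B'$ on polynomials of degree at most $D$ is
nonnegative on the nonnegative ones. By Farkas' lemma it is integration
against a nonnegative measure $\mu'$. Then $\mu/B'+\mu'$ is $D$-wise uniform.
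\end{IEEEproof}

\subsection{Split Reads}
Consider three consecutive bits $z=(z_-,z_0,z_+)$ and the two reads $g$ that
involve $z_0$. Let $W_0(g|z)$ be their distribution, and put
\begin{align*}
u(z)=(z_--z_+)/2\in\{0,\pm1\},\qquad v(z)=z_0 .
\end{align*}
For $s=\pm1$ we call $g^s=((1,s),(-s,1))$ a \textit{split}. Its two reads
disagree about $z_0$, and their score is
\begin{align}
\frac{(1+z_-)(1+sz_0)}4+\frac{(1-sz_0)(1+z_+)}4
=\frac{2+z_-+z_+}4+\frac{s\,u(z)v(z)}2.\label{eq:split}
\end{align}
So $W_0(g^s|z)$ depends on $s$ and $z_0$ only through $sz_0$. In particular, a
split whose sign is erased says nothing about $z_0$.

The next lemma shows that a slight perturbation of the reads pays for a weak
direct observation of $u$ and $v$. Write $W_\kappa=(1-\kappa)W_0+\kappa/16$.

\begin{lemma}\label{lem:kernel}
There is a function $\chi$ with $\sum_gW_0(g|z)\chi(g)=|u(z)|$ for all $z$.
For every $0<\kappa<1$ there are $0<\theta\le1/2$ and a channel from $g$ to
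$(\tilde g,\alpha,\beta)$, where $\alpha,\beta\in\{\pm1\}$, such that
$\Pr\{\tilde g\ne g\,|\,g\}\le\kappa$ and
\begin{align*}
\Pr\{\tilde g,\alpha,\beta\,|\,z\}
=W_\kappa(\tilde g|z)\,\frac{1+\theta\alpha u(z)}2\,\frac{1+\theta\beta v(z)}2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
The $4\times4$ matrix of one read is invertible because $p\ne3/4$. The eight
rows of $W_0$ are distinct rows of its tensor square, so $W_0$ has a right
inverse $W_0^+$. This gives $\chi$. Now put
\begin{align*}
K(\tilde g,\alpha,\beta|g)=\frac{(1-\kappa)1[\tilde g=g]+\kappa/16}4
+\sum_zW_0^+(g,z)W_\kappa(\tilde g|z)
\frac{(1+\theta\alpha u(z))(1+\theta\beta v(z))-1}4 .
\end{align*}
The second term is $O(\theta)$ and sums to zero over $(\alpha,\beta)$. Hence
$K$ is a channel for small $\theta$, and it has the stated properties.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
We first choose constants, all depending only on $p$. Put
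\begin{align*}
\omega=\frac1{1+e^\lambda},\quad c_0=\frac\omega4\Big(\frac p3\Big)^2,\quad
t=\frac{c_0}8,\quad\kappa=\frac{c_0}{16},\quad
c_3=\frac{c_1}2\Big(\frac t2\Big)^{3/2},\quad w=1+\frac4{c_3},
\end{align*}
and take $\theta$ from Lemma \ref{lem:kernel}. Choose
$0<\eta\le\min\{1/2,c_3/(40w)\}$ so small that $r=\eta^2\theta^2$ satisfies
$h(r^2)\le t^2/4$, where $h$ is the binary entropy. Put $\gamma=\eta r^2$.

Let $\Lambda$ be the $2\times2$ matrix indexed by signs with
$\Lambda(1,1)=e^\lambda$ and all other entries one. By the Perron--Frobenius
theorem we can fix $\ell\ge1$ such that, for all signs $a,b$,
\begin{align}
\left|\frac{\Lambda^\ell(a,1)\Lambda^\ell(-1,b)}
{\Lambda^\ell(a,-1)\Lambda^\ell(1,b)}-1\right|\le\frac\gamma4.\label{eq:mix}
\end{align}
Put $N=\lfloor(p/3)^{2\ell}n/(8\ell+12)\rfloor$. Finally, let $\epsilon_0>0$
be sufficiently small in terms of all these constants. We assume that the rate
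is at least $C(p)-\epsilon_0$, that the size is $q\le e^{\epsilon_0n}$, and
that $n$ is large. A quantity is \textit{negligible} if it is at most
$e^{-cn}$ for some $c=c(p)>0$. It suffices to show that the success
probability is negligible outside a negligible fraction of the permutations.

\textit{The experiment.}
Let $P_\sigma$ refer to an input $X$ uniform in $\cC^\sigma$, and let $Q$
refer to an input uniform in $\{\pm1\}^n$. Fix $\lfloor n/(2\ell+3)\rfloor$
disjoint windows of $2\ell+3$ consecutive positions. A window contains two
\textit{central} reads, which involve its middle position, and $\ell$
\textit{outer} reads on each side. The first $N$ windows whose outer reads all
equal $(1,1)$ are called \textit{sites}. If there are fewer than $N$ such
windows, there are no sites. By a Chernoff bound this has negligible
probability for every input.

At site $j$, let $z_j$ be the middle three bits and $g_j$ the central reads,
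and put $u_j=u(z_j)$ and $v_j=v(z_j)$. Apply the channel of Lemma
\ref{lem:kernel} to each $g_j$ independently. Let $\tilde Y$ be the output $Y$
with each $g_j$ replaced by $\tilde g_j$. Let $J$ be the set of sites where
$\tilde g_j$ is a split, let $M=|J|$, and let $s\in\{\pm1\}^J$ be the signs of
these splits. We write $\tilde Y=(Y^\circ,s)$, where $Y^\circ$ is $\tilde Y$
with these signs erased. Note that $Y^\circ$ determines $J$. By
(\ref{eq:split}),
\begin{align}
m(x,(y^\circ,s))=m^\circ(x)+\frac12\sum_{j\in J}s_ju_jv_j\le
m^+(x):=m^\circ(x)+\frac12\sum_{j\in J}|u_j|.\label{eq:score}
\end{align}
The functions $m^\circ$ and $m^+$, and the likelihood of $y^\circ$, do not
depend on $(v_j)_{j\in J}$.

Let $\zeta=(\alpha_j,\beta_j)_{j\in J}$. Let $\bar u_j=u_j$ if $u_j\ne0$, and
let $\bar u_j$ be a fair sign otherwise. Put $\xi=(\bar u_j,v_j)_{j\in J}$. By
Lemma \ref{lem:kernel} we can couple these variables so that, given
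$(X,\tilde Y,\xi)$, the string $\zeta$ is a $\theta$-noisy copy of $\xi$.

Given $\sigma$ and $Y^\circ=y^\circ$, let $\nu$ be the conditional
distribution of $(X,\bar u)$ under $P_\sigma$, and let $G$ be the conditional
density of $\zeta$. For an integer $0\le H\le2n$ define
\begin{align*}
A_H=\{(x,\bar u):\ (T_\theta\ln G)(\xi)\le\gamma M,\ \ m^+(x)\ge H+tN\}.
\end{align*}
Let $\mu_H$ be the image of $\nu$ restricted to $A_H$ under
$\psi=(\bar u_jv_j)_{j\in J}$. Put $D=2\lfloor r^2M/(8w)\rfloor$.

\textit{Step 1: the exceptional orderings.}
Call $(\sigma,y^\circ)$ \textit{bad} if $M\ge c_0N$ and, for some $H$,
\begin{align}
\sum_{|S|\le D}w^{|S|}\hat\mu_H(S)^2>e^{4\gamma M}.\label{eq:bad}
\end{align}
This notion does not involve a relaxation. Let $\sigma$ be uniform. Condition
on $y^\circ$ and on the values of $\sigma$ away from the middle positions of
the sites in $J$. The likelihood of $y^\circ$ given a word of $\cC$ does not
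depend on how the remaining $M$ coordinates are assigned to these positions.
So this assignment is still uniform, and the posterior distribution on $\cC$
does not depend on it. Changing the assignment only permutes
$(v_j)_{j\in J}$, and it does not change which pairs of a codeword and
$\bar u$ belong to $A_H$.

Lemma \ref{lem:match}, followed by Lemma \ref{lem:moment} with $L=2M$ and
$\Gamma=\gamma M$, now bounds the conditional mean of the left side of
(\ref{eq:bad}) by $e^{3\gamma M}$. Hence $(\sigma,Y^\circ)$ is bad with
probability at most $(2n+1)e^{-\gamma c_0N}$. By Markov's inequality, outside
a negligible fraction of the permutations, the $P_\sigma$-probability of a bad
pair is negligible. From now on fix such a $\sigma$ and a relaxation of
$\cC^\sigma$. Define
\begin{align*}
\overline{\opt}(y^\circ)=2^{-M}\sum_s\opt(y^\circ,s),\qquad
H=\lceil\overline{\opt}(y^\circ)+tN\rceil\le2n .
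\end{align*}
One sign affects two reads. So by McDiarmid's inequality, for uniform $s$,
\begin{align}
\Pr\{\pm(\opt(y^\circ,s)-\overline{\opt}(y^\circ))>tN\}\le e^{-t^2N/2}
\label{eq:conc}
\end{align}
for each choice of $\pm$.

\textit{Step 2: if $M\ge c_0N$ and $(\sigma,y^\circ)$ is not bad, then
$\nu(A_H)$ is negligible.}
We apply Fact \ref{fact:pp}. By the Varshamov bound there is a linear code of
length $M$ and dual distance greater than $D$ with at most
$2e^{Mh(D/M)}\le2e^{t^2N/4}$ words. By (\ref{eq:conc}), a random coset of it
contains on average fewer than one $s$ with $\opt(y^\circ,s)>H$. Let
$\mathcal R$ be a coset containing none. It is $D$-wise uniform.

Put $B'=e^{2\gamma M+2D/w}$. For each $(x,\bar u)\in A_H$ take a column with
string $\psi=(\bar u_jv_j)_j$, with function
\begin{align*}
F(s)=\frac1{2n}\Big(H-m^\circ(x)-\frac12\sum_{j\in J}s_ju_jv_j\Big),
\end{align*}
and with a rational weight between $\nu(x,\bar u)/(2B')$ and
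$\nu(x,\bar u)/B'$. By Lemma \ref{lem:complete} we can add weighted columns so
that the column strings form a $D$-wise uniform distribution. We give the
added columns the function $F=0$. Their weights solve a rational linear
system of equations and inequalities, so they can be taken rational. By
repeating columns we make all weights equal.

By (\ref{eq:score}) and the choice of $\mathcal R$, the resulting matrix has
entries in $[0,1]$. By (\ref{eq:fact}), its positive semidefinite rank is at
most $q+1$. Take $\rho^2=1-t$, so that $1-\rho\ge t/2$. Since
$\psi_ju_jv_j=|u_j|$, every column that comes from $A_H$ satisfies
\begin{align*}
F(\rho^2\psi)=\frac1{2n}\Big(H-m^+(x)+\frac t2\sum_{j\in J}|u_j|\Big)
\le-\frac{tN}{4n}.
\end{align*}
Fact \ref{fact:pp} therefore gives
\begin{align*}
\frac{tN}{8n}\,\nu(A_H)\le c_2(q+1)^2\exp(2\gamma M+2D/w-c_3D).
\end{align*}
We have $2D/w\le c_3D/2$. Also $D\ge r^2M/(5w)$ for large $n$, so
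$2\gamma M\le c_3D/4$. The exponent is thus at most $-c_3D/4=-\Omega(n)$.
Since $q\le e^{\epsilon_0n}$ and $\epsilon_0$ is small, $\nu(A_H)$ is
negligible.

\textit{Step 3: up to an event of negligible probability, correct decoding
implies $M\ge c_0N$ and $(X,\bar u)\in A_H$.}
We use the principle that the output of a good code resembles the
capacity-achieving output \cite{SV}. Let $\mathcal S$ be the event that
decoding is correct and $\imath(X,Y)\le n(C(p)+\epsilon_0)$. Each $y$ is
decoded to at most one codeword, so
$P_\sigma(\mathcal S,\,Y=y)\le e^{2\epsilon_0n}Q(y)$. The pair
$(\tilde Y,\zeta)$ is generated from $Y$ alone. Hence
\begin{align}
P_\sigma(\mathcal S\cap\mathcal E)\le e^{2\epsilon_0n}Q(\mathcal E)
\label{eq:transfer}
\end{align}
for every event $\mathcal E$ determined by $(Y,\tilde Y,\zeta)$.

For each of the following inequalities, the $Q$-probability that sites exist
and the inequality fails is at most $e^{-3\epsilon_0n}$:
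\begin{align}
\sum_{j=1}^N\chi(g_j)\ge\frac{3\omega N}4,\qquad
\opt(\tilde Y)\ge\overline{\opt}(Y^\circ)-tN,\qquad
P_\sigma(Y^\circ,\zeta)\le e^{3\epsilon_0n}Q(Y^\circ,\zeta).\label{eq:Q}
\end{align}
For the first, condition on the outer reads and on all bits outside the
triples $z_j$. The remaining bits are independent, and each takes either value
with probability at least $\omega$. So the $\chi(g_j)$ are independent and
bounded with mean at least $\omega$, and Hoeffding's inequality applies. For
the second, flipping $s_j$ and $v_j$ together shows that $s$ is uniform given
$Y^\circ$ under $Q$, so (\ref{eq:conc}) applies. The third follows from
Markov's inequality. By (\ref{eq:typ}) and (\ref{eq:transfer}), we may assume
that sites exist and that (\ref{eq:Q}) holds whenever decoding is correct.

Let $e$ be the number of $j\in J$ with $s_ju_jv_j=-1$. By (\ref{eq:score}),
$e=m^+(X)-m(X,\tilde Y)$. Given $X$ and the outer reads, the sites are
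independent, and a site with $u_j\ne0$ contributes to $e$ with probability at
least $(p/3)^2$. By the Hoeffding and Markov inequalities, except with
negligible $P_\sigma$-probability, at most $2\kappa N$ sites have
$\tilde g_j\ne g_j$ and
\begin{align}
\sum_{j=1}^N|u_j|\ge\sum_{j=1}^N\chi(g_j)-\frac{\omega N}4,\qquad
e\ge\Big(\frac p3\Big)^2\sum_{j=1}^N|u_j|-c_0N,\qquad
Q(Y^\circ)\le\exp(\epsilon_0n)P_\sigma(Y^\circ).\label{eq:P}
\end{align}
From (\ref{eq:Q}) and (\ref{eq:P}) we get $\sum_j|u_j|\ge\omega N/2$, and
hence $M\ge e\ge c_0N$.

Correct decoding gives $\opt(Y)=m(X,Y)$. The words $Y$ and $\tilde Y$ differ
in at most $4\kappa N$ reads, so
\begin{align*}
H\le\opt(\tilde Y)+2tN+1\le m(X,\tilde Y)+8\kappa N+2tN+1
\le m^+(X)-2tN+1\le m^+(X)-tN.
\end{align*}
This is the second condition in the definition of $A_H$.

For the first condition we bound $Q(\zeta|y^\circ)$. Under $Q$, condition on
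$y^\circ$ and on the two end bits of every window. The interiors of the
windows are then independent. At a site $j\in J$ with end bits $a,b$, the bit
$v_j$ is uniform and independent of $u_j$. By (\ref{eq:split}), a split with
erased sign is equally likely for $u_j=1$ and $u_j=-1$. So the ratio of the
conditional probabilities of these two values is the ratio in (\ref{eq:mix}),
and the conditional mean of $u_j$ is at most $\gamma/4$ in absolute value.
Therefore $Q(\zeta|y^\circ)\le4^{-M}(1+\gamma/4)^M$. The last inequalities of
(\ref{eq:Q}) and (\ref{eq:P}) now give
\begin{align*}
\ln G(\zeta)=\ln\big(4^MP_\sigma(\zeta|Y^\circ)\big)
\le4\epsilon_0n+\gamma M/4\le\gamma M/2 .
\end{align*}
Since $\theta\le1/2$, flipping one coordinate changes $\ln G$ by at most
$\ln3$. Given $(Y^\circ,\xi)$, McDiarmid's inequality shows that
$(T_\theta\ln G)(\xi)\le\ln G(\zeta)+\gamma M/2$ except with probability
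$\exp(-\Omega(M))$. This proves the first condition.

By Steps 1 and 2, the event that $M\ge c_0N$ and $(X,\bar u)\in A_H$ has
negligible probability. By Step 3, so does correct decoding. This proves
Theorem \ref{thm:main}. \hfill$\blacksquare$

\subsection{Application to LDPC Codes}
A matrix in Gallager's ensemble \cite{Gal} has $d_v$ layers, each of which
partitions the coordinates into checks of size $d_c$. We take all the layers
independent and uniform, so that the ensemble is invariant under permutations.

\begin{corollary}\label{cor:ldpc}
For every $0<p<3/4$ there are $d_v$, $d_c$ and $\epsilon>0$ such that, with
probability tending to one, a code from this ensemble has both of the
following properties. Its ML error probability is $o(1)$. Every convex decoder
for it of size at most $e^{\epsilon n}$ has error probability at least
$1-e^{-\epsilon n}$.
\end{corollary}
\begin{IEEEproof}
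Take $\epsilon$ from Theorem \ref{thm:main}. Fix a rational $R_0>0$ with odd
denominator such that $C(p)-\epsilon<R_0\ln2<C(p)$. Let $d_c$ be a large odd
multiple of the denominator, and let $d_v=(1-R_0)d_c$. The rate is at least
$R_0\ln2$, so Theorem \ref{thm:main} and permutation invariance give the
second property.

There is a $0<\delta<1/2$, independent of the large degree $d_c$, such that
the minimum distance is at least $\delta n$ with probability tending to one
\cite{Gal}. Compare a word of relative weight $\varrho\ge\delta$ with
independent bits of the same density. This shows that it satisfies one layer
with probability at most $(n+1)((1+(1-2\varrho)^{d_c})/2)^{n/d_c}$. As $d_c$
is odd, it is a codeword with probability at most
$(n+1)^{d_v}2^{-(1-R_0)n}\exp((1-2\delta)^{d_c}n)$. We may assume that the
zero codeword $x$ is stored. At most $2^ne^{-\imath(x,y)}$ words are at least
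as likely as $x$. For large $d_c$, a union bound and (\ref{eq:typ}) show that
the average ML error probability tends to zero.
\end{IEEEproof}

\section{Conclusion}
On the binary symbol-pair read channel, the order of the stored bits decides
whether a small convex relaxation can approach capacity. A code designed
together with its ordering can do so with an LP of linear size. After random
interleaving, no code can do so with a linear or semidefinite program of
subexponential size.

Several questions remain. Our constant $\epsilon$ is very small, and the
largest rate that convex decoders attain after interleaving is unknown. It
would be interesting to know whether they also stay below the ML threshold of
every fixed regular LDPC ensemble with $d_v\ge3$. Finally, our bound does not
cover decoders that generate constraints from an exponentially large family
after seeing the reads.

\appendices
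\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
We combine an inner code on consecutive positions with expander codes
\cite{SS}, and use the orientation argument of \cite{FS}. Fix $R'>0$ and
$\gamma'>0$ with $R'<C(p)$ and $(1-2\gamma')R'>R$.

Consider a linear inner code of length $b$ and dimension
$k=\lceil bR'/\ln2\rceil$. Call a block \textit{good} if, on its $b-1$
internal reads, the stored word outscores the word of every other message by
at least $4$. This depends only on the errors. For a random generator matrix,
each nonzero message is encoded as a uniform word $x'$. On the cyclic channel
of length $b$, Markov's inequality gives
$\Pr\{m(x',y)>m(x,y)-5\}\le e^{5\lambda-\imath(x,y)}$, where $x$ is the zero
codeword. Dropping the cyclic read changes a difference of scores by at most
one. By (\ref{eq:typ}) and a union bound, some inner code has bad blocks with
probability $\alpha=e^{-\Omega(b)}$.

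Choose $\delta>0$ such that linear codes of every large length $\Delta$,
dimension at least $(1-\gamma')\Delta$ and distance at least $\delta\Delta$
exist. Put $a=\delta/(2k(b+4))$, and fix $b$ so large that $\alpha\le a^2/4$.
Fix a large $\Delta$ with $2/\sqrt\Delta\le a/2$ for which there are
arbitrarily large $\Delta$-regular graphs with second eigenvalue at most
$2\sqrt\Delta$ \cite{LPS}. Take such a graph with $V$ vertices. Assign a block
to each edge and store the blocks one after another. For each vertex and each
of the $k$ message positions, require the message bits on the $\Delta$
incident edges to form a word of the above code of length $\Delta$. The rate
is at least $(1-2\gamma')R'$.

The LP has a distribution over inner codewords for each block. For an internal
read, $\tau_i$ is its marginal. For a read between two blocks, $\tau_i$ is any
probability vector whose two marginals agree with those blocks. For each
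vertex and message position, the vector of marginals of the message bits must
lie in the convex hull of the code of length $\Delta$. The size is $O(n)$.

For a feasible point, let $d_e$ be the mass that block $e$ puts outside the
stored word. Distinct local codewords differ in at least $\delta\Delta$
places. Summing over the $k$ message positions gives, for each endpoint $v$ of
$e$,
\begin{align}
d_e\le\frac k{\delta\Delta}\sum_{e'\ni v}d_{e'}.\label{eq:local}
\end{align}

The blocks are bad independently, so with probability $1-e^{-\Omega(n)}$ at
most $a^2\Delta V/4$ edges are bad. Then every vertex set $U$ spans at most
$a\Delta|U|/2$ bad edges. For $|U|\ge aV/2$ this is immediate. A smaller set
spans at most $(\Delta|U|/2)(|U|/V+2/\sqrt\Delta)$ edges in total, by the
eigenvalue bound. By Hall's theorem we can assign each bad edge to an endpoint
so that no vertex receives more than $\lceil a\Delta/2\rceil\le a\Delta$ of
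them. Now (\ref{eq:local}) gives
\begin{align*}
\sum_{e\ \rm bad}d_e\le\frac{2ak}\delta\sum_ed_e=\frac1{b+4}\sum_ed_e .
\end{align*}

A read between blocks $e$ and $e'$ gains at most $d_e+d_{e'}$ over the stored
word. Hence
\begin{align*}
\sum_i\tau_{i,Y_i}-m(X,Y)\le2\sum_ed_e-4\sum_{e\ \rm good}d_e
+b\sum_{e\ \rm bad}d_e\le-\sum_ed_e .
\end{align*}
So $\opt(Y)=m(X,Y)$, and no other codeword attains this value.
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}
Let $A=\{\xi:(T_\theta\ln G)(\xi)\le\Gamma\}$. We may assume $\nu(A)>0$. Put
$K_r(\xi,\xi')=\prod_i(1+r\xi_i\xi'_i)$ and $\eta'=\eta/(1+r)$. Let
$(\xi,\xi')$ have any distribution $P$ on $A\times A$ whose divergence
$\Delta$ from $\nu\otimes\nu$ is finite. We claim that
\begin{align}
\E\ln K_r(\xi,\xi')\le(1+\eta')\Delta+2\eta'\Gamma.\label{eq:claim}
\end{align}

Let $\zeta,\zeta'$ be $\theta$-noisy copies of $\xi,\xi'$ with independent
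noise. By data processing, their divergence from the density $G\otimes G$ is
at most $\Delta$. Hence
\begin{align*}
\KL(\zeta,\zeta')\le\Delta+\E\ln G(\zeta)+\E\ln G(\zeta')\le\Delta+2\Gamma .
\end{align*}
Independently for each $i$, let $Z_i$ be $\zeta_i$ with probability $\eta'$,
$\zeta'_i$ with probability $\eta'$, and a fair sign otherwise. Each of the
$2L$ coordinates of $(\zeta,\zeta')$ is used with probability $\eta'$, and a
uniform $(\zeta,\zeta')$ gives a uniform $Z$. Shearer's inequality and data
processing give
\begin{align}
\KL(Z)\le\eta'(\Delta+2\Gamma).\label{eq:shearer}
\end{align}

Since $\eta'\theta=\sqrt r/(1+r)$, the density of $Z$ given $(\xi,\xi')$ is
\begin{align*}
\prod_i\Big(1+\frac{\sqrt r}{1+r}z_i(\xi_i+\xi'_i)\Big)
=\frac{K_{\sqrt r}(\xi,z)K_{\sqrt r}(\xi',z)}{K_r(\xi,\xi')}.
\end{align*}
Put $f(z)=\sum_\xi\nu(\xi)K_{\sqrt r}(\xi,z)$ and
$\nu_z(\xi)=\nu(\xi)K_{\sqrt r}(\xi,z)/f(z)$. Compare the distribution of
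$(\xi,\xi',Z)$ with the one that has the same marginal for $Z$ and draws
$\xi,\xi'$ independently from $\nu_Z$. The divergence between them is
\begin{align*}
\Delta-\E\ln K_r(\xi,\xi')-\KL(Z)+2\E\ln f(Z)\ge0 .
\end{align*}
As $f$ is a density, $\E\ln f(Z)\le\KL(Z)$. Therefore
$\E\ln K_r\le\Delta+\KL(Z)$, and (\ref{eq:shearer}) gives (\ref{eq:claim}).

Put $a=1/(1+\eta')$. Apply (\ref{eq:claim}) to the distribution $P$
proportional to $K_r^a\,(\nu\otimes\nu)$ on $A\times A$. We obtain
\begin{align}
\ln\sum_{\xi,\xi'\in A}\nu(\xi)\nu(\xi')K_r(\xi,\xi')^a
=a\E\ln K_r-\Delta\le2a\eta'\Gamma\le\Gamma.\label{eq:frac}
\end{align}

It remains to remove the exponent $a$. We have $K_r^a=b^LK_{r'}$, where
\begin{align*}
b=\frac{(1+r)^a+(1-r)^a}2,\qquad r'=\tanh(a\tanh^{-1}r)\ge ar\ge r/2 .
\end{align*}
For $j\ge2$ we have $|\binom aj|\le a(1-a)/2\le\eta/2$. Since $r\le1/16$, the
binomial series gives $b\ge1-\eta r^2/(2(1-r^2))\ge e^{-\eta r^2}$. Finally,
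$K_{r'}\ge0$ and $0\le\mu\le\nu$, so (\ref{eq:frac}) yields
\begin{align*}
\sum_S(r/2)^{|S|}\hat\mu(S)^2\le\sum_S(r')^{|S|}\hat\mu(S)^2
=\sum_{\xi,\xi'\in A}\mu(\xi)\mu(\xi')K_{r'}(\xi,\xi')
\le e^{\Gamma+\eta r^2L}.
\end{align*}
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CB} Y. Cassuto and M. Blaum, ``Codes for symbol-pair read channels,''
\textit{IEEE Trans. Inf. Theory}, vol. 57, no. 12, 2011.
\bibitem{Dou} C. Douillard, M. J\'ez\'equel, C. Berrou, A. Picart, P. Didier,
and A. Glavieux, ``Iterative correction of intersymbol interference: Turbo
equalization,'' \textit{Eur. Trans. Telecommun.}, vol. 6, no. 5, 1995.
\bibitem{FWK} J. Feldman, M. J. Wainwright, and D. R. Karger, ``Using linear
programming to decode binary linear codes,'' \textit{IEEE Trans. Inf. Theory},
vol. 51, no. 3, 2005.
\bibitem{FS} J. Feldman and C. Stein, ``LP decoding achieves capacity,'' in
\textit{Proc. SODA}, 2005.
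\bibitem{KP} B.-H. Kim and H. D. Pfister, ``Joint decoding of LDPC codes and
finite-state channels via linear-programming,'' arXiv:1102.1480, 2011.
\bibitem{HMH} S. Horii, T. Matsushima, and S. Hirasawa, ``Linear programming
decoding of binary linear codes for symbol-pair read channels,''
arXiv:1508.01640, 2015.
\bibitem{VK} P. O. Vontobel and R. Koetter, ``Bounds on the threshold of linear
programming decoding,'' arXiv:cs/0602087, 2006.
\bibitem{Kas} N. Kashyap, ``A decomposition theory for binary linear codes,''
\textit{IEEE Trans. Inf. Theory}, vol. 54, no. 7, 2008.
\bibitem{GL} B. Ghazi and E. Lee, ``LP/SDP hierarchy lower bounds for decoding
random LDPC codes,'' arXiv:1410.4241, 2014.
\bibitem{PP} N. Pelleriti and S. Pokutta, ``Exponential lower bounds for linear
and semidefinite formulations and their approximations via bounded
independence,'' arXiv:2612.35578, 2026.
\bibitem{KLin} P. K. Kothari and A. D. Lin, ``Exponential lower bounds on
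semidefinite programming relaxations for CSPs,'' arXiv:2612.02300, 2026.
\bibitem{Yan} M. Yannakakis, ``Expressing combinatorial optimization problems by
linear programs,'' \textit{J. Comput. Syst. Sci.}, vol. 43, no. 3, 1991.
\bibitem{GPT} J. Gouveia, P. A. Parrilo, and R. R. Thomas, ``Lifts of convex
sets and cone factorizations,'' \textit{Math. Oper. Res.}, vol. 38, no. 2, 2013.
\bibitem{HS} S. B. Hopkins and D. Steurer, ``Efficient Bayesian estimation from
few samples: Community detection and related problems,'' in
\textit{Proc. FOCS}, 2017.
\bibitem{OZ} R. O'Donnell and Y. Zhao, ``On closeness to $k$-wise uniformity,''
in \textit{Proc. RANDOM}, 2018.
\bibitem{OD} R. O'Donnell, \textit{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{SV} S. Shamai and S. Verd\'u, ``The empirical distribution of good
codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 43, no. 3, 1997.
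\bibitem{Gal} R. G. Gallager, \textit{Low-Density Parity-Check Codes}. MIT
Press, 1963.
\bibitem{SS} M. Sipser and D. A. Spielman, ``Expander codes,''
\textit{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,''
\textit{Combinatorica}, vol. 8, no. 3, 1988.
\end{thebibliography}

\end{document}
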